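# Optimal Bayes-assisted, Anytime-valid Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-assisted confidence sequence must stay valid when its prior is wrong, and also when the data are monitored continuously. We prove that the costs of these two requirements do not add up. The result holds for any prior and any i.i.d. model that admits shrinking fixed-time confidence sets. A sequence with only Bayesian time-uniform coverage can be merged with fixed-time confidence sets into an exact confidence sequence that is essentially no larger than their union. Every confidence sequence is itself an object of both kinds, so the optimal width is the maximum of the two widths, up to explicit lower-order adjustments. For a Gaussian mean, we replace the prior penalty of the method of mixtures by its logarithm, and prove a converse. For prediction-powered inference, we determine the optimal width with sharp constants, jointly in the sample size and the error level.

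## 1 Introduction

Analysts who monitor a growing sample often hold beliefs that they are unwilling to rely on. A predictive model may be thought unbiased, or a parametric family thought correct. Bayes-assisted confidence sequences use such beliefs to shorten intervals, and keep their coverage when the beliefs fail. Kilian, Cortinovis and Caron [1] applied this idea to prediction-powered inference (PPI), through a prior on the bias of a black-box predictor.

Formally, let $Z_1,Z_2,\ldots$ be i.i.d. from $P\in\mathcal P$, and let the estimand $\theta(P)$ lie in a metric space $(\Theta,d)$. A confidence sequence (CS) with error $\alpha$ consists of sets $C_n=C_n(Z_1,\ldots,Z_n)$ such that
$$P\big(\theta(P)\in C_n\text{ for all }n\ge1\big)\ge1-\alpha\qquad\text{for every }P\in\mathcal P.\tag{1}$$
Throughout, $\ell=\log(1/\alpha)$. For $\mathcal N(\theta,1)$ observations $Y_i$ and a prior $\pi$, the exact CS underlying [1] is
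$$\bar Y_n\pm\sqrt{\frac2n\big(\ell+\widetilde H_n\big)},\qquad \widetilde H_n=-\log\int e^{-n(\bar Y_n-\zeta)^2/2}\,\pi(d\zeta).\tag{2}$$

For the priors allowed in [1], $\widetilde H_n\sim\frac12\log n$. The prior thus drops out of the leading term, and (2) is eventually wider than prior-free sequences of half-width $\sqrt{2\log\log n/n}$. This leaves open how much a prior can achieve in anytime-valid inference, and how it should be used. The construction of nonasymptotic, nonparametric Bayes-assisted sequences is also left open in [1].

There are two evident obstructions. A CS is valid at each fixed time, so it cannot beat the best fixed-time frequentist set. It also has time-uniform coverage on average over the prior, so it cannot beat the best sequence of a Bayesian who trusts that prior. Our main result (Theorems 1 and 2) is that there is no other obstruction:
$$\text{optimal Bayes-assisted width}\ \approx\ \max\{\text{fixed-time frequentist width},\ \text{time-uniform Bayesian width}\}.\tag{3}$$
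The price of monitoring is therefore paid only under the prior, and the price of distrusting the prior is paid only at one sample size. The construction is explicit and nonasymptotic. It needs no likelihood and no regularity of the prior or the estimand.

We then compute optimal widths in the two settings of [1]. For a Gaussian mean and any prior, $\widetilde H_n$ in (2) can be replaced, essentially, by its logarithm. For PPI with an unbiased predictor, the optimal squared half-width is
$$\frac2n\max\big\{V\ell,\ V_0(\ell+\log\log n)\big\},\tag{4}$$
where $V$ is the nonparametric efficiency bound and $V_0\le V$ is the bound for an analyst who knows that the predictor is unbiased.

Section 2 discusses earlier work. Section 3 presents the general construction. Section 4 treats the Gaussian mean and Section 5 treats PPI. Section 6 describes limitations. All proofs are in the Supplement.

## 2 Related Work

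PPI is due to Angelopoulos et al. [2, 3], and is close to semi-supervised mean estimation [4]. Cortinovis and Caron [5] gave a fixed-time Bayes-assisted version, in the tradition of Pratt [6]. Sequential versions appear in [1] and, through e-values, in [7]. At a fixed time, the gain from an untrusted submodel is known to be limited [6, 8]. This is the source of the first term in (4).

Confidence sequences go back to Darling and Robbins [9, 10]. Union bounds over geometric epochs give iterated-logarithm widths [11], and Ramdas and Martinez-Taboada [12] attain the constant $\sigma\sqrt2$ nonasymptotically for unbounded means with unknown variance. Orabona [13] studies optimal mixing priors for betting tests. The iterated logarithm can be reduced or removed on a horizon chosen in advance [14, 15, 16]. It also disappears at a single favoured parameter value if one inverts Wald's test against that value [17]. Theorem 1 needs no horizon and handles any favoured submodel. We know of no earlier result of the form (3).

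Several ingredients are borrowed. Rerunning a procedure on blocks is a form of subsampling [18]. Spending part of the error on a confidence bound for a nuisance quantity follows Berger and Boos [19]. The weight in Section 4 is a calibrator in the sense of [20], with the shape of an iterated-logarithm mixing density [10]. Our lower bounds add up rejection probabilities across time scales, an idea found in Farrell [21] and Chen and Li [22]. Theorem 4 is in the spirit of Le Cam's theorem on superefficiency [23].

## 3 Bayes-assisted confidence sequences in general models

We first fix terminology. We then show how to make an arbitrary sequence of sets valid, and apply the result to priors. All events considered are assumed measurable.

### 3.1 Background

Sets $F_n$ are *fixed-time confidence sets with error $\beta$* if $P(\theta(P)\notin F_n)\le\beta$ for all $n$ and all $P\in\mathcal P$. We measure a set by
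$$\operatorname{rad}(S)=\sup_{\vartheta\in S}d(\vartheta,\theta(P)),\qquad\operatorname{rad}(\emptyset)=0.$$
On the real line, this bounds the half-width and is unchanged by taking the convex hull.

The construction has two inputs. The first is a family $I_n(\beta)$, $\beta\in(0,1)$, of fixed-time confidence sets with error $\beta$, which grow as $\beta$ decreases. Let $\rho:(0,\infty)\to[0,\infty]$ be a nonincreasing function such that
$$\operatorname{diam}I_n(\beta)\le\rho(\beta n).\tag{5}$$
This is a weak requirement. Even Chebyshev's interval has $\rho(x)=2\sigma/\sqrt x$.

The second input is a *working sequence* $D_n=D_n(Z_1,\ldots,Z_n)\subset\Theta$, about which nothing is assumed. It is what one would report if one's beliefs could be trusted.

**Definition 1 (Breakdown time).** Given $\alpha_0\in(0,1)$, the breakdown time of $(D_n)$ under $P$ is
$$t_P=\inf\big\{t\in\mathbb N:\ P(\theta(P)\notin D_s\text{ for some }s\le t)>\alpha_0\big\}\in\mathbb N\cup\{\infty\}.$$

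### 3.2 Auditing a working sequence

A union bound over epochs costs $\log\log n$ because the epochs are counted from time one. Before its breakdown, however, the working sequence needs no protection, so the count could start there. The breakdown time is unknown, but it can be bounded from below by rerunning the working sequence on short blocks of the data. We do this separately for each candidate value $\vartheta$.

Fix $\gamma\in(0,1-\alpha_0)$ and $\varepsilon\in(0,1]$, and set $q=1+\varepsilon$. *Epoch* $k\ge0$ consists of the integers in $[q^k,q^{k+1})$. Put $n_k=\lceil q^k\rceil$ and $\bar n_k=\lceil q^{k+1}\rceil-1$. Every $n$ in epoch $k$ satisfies $n/q<n_k\le n\le\bar n_k$. Define
$$D_n^+=\{\vartheta: d(\vartheta,\vartheta')\le\rho(n/\varepsilon)\text{ for some }\vartheta'\in D_n\},$$
$$M=\Big\lceil\frac8{\gamma^2}\log\frac4\gamma\Big\rceil,\qquad\beta_j=\frac{\gamma}{4(j+1)(j+2)}\quad(j\ge0).$$

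For $n$ in epoch $k$ and $\vartheta\in\Theta$, proceed as follows.

1. For each $a\in\{0,\ldots,k\}$, cut $Z_1,\ldots,Z_{n_k}$ into $\lfloor n_k/\bar n_a\rfloor$ consecutive blocks of length $\bar n_a$, discarding the remainder. A block *flags* $\vartheta$ if, for some $s\le\bar n_a$, the set $D_s^+$ computed from its first $s$ observations excludes $\vartheta$.
2. Say that $\vartheta$ *passes audit $a$* if there are at least $M$ blocks and the fraction that flag $\vartheta$ is at most $\alpha_0+\gamma/4$.
3. Let $\hat a_k(\vartheta)$ be the first audit that $\vartheta$ does not pass, and let $J_k(\vartheta)=k-\hat a_k(\vartheta)$. Audit $k$ has at most one block, so $0\le J_k(\vartheta)\le k$.

The *audited sequence* is
$$C_n=D_n^+\ \cup\ \big\{\vartheta:\ \vartheta\in I_{n_k}\big(\beta_{J_k(\vartheta)}\big)\big\}.\tag{6}$$

**Theorem 1 (Audited confidence sequence).** *For any working sequence, the following hold.*

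*(i) The sets (6) form a CS on $\mathcal P$ with error $\alpha_0+\gamma$.*

*(ii) For every $P\in\mathcal P$, every $\eta\in(0,1)$ and every $n$, with $k$ the epoch of $n$,*
$$P\big(C_n\subset D_n^+\cup I_{n_k}(\beta)\big)\ge1-\eta,$$
*where*
$$\beta=\gamma\Big(\frac{\varepsilon}{27\Lambda}\Big)^2,\qquad\Lambda=\log\frac8{\gamma\varepsilon\eta}+\log\max\Big\{1,\frac n{t_P}\Big\}.$$

Part (ii) holds because short runs rarely exclude values close to the truth. For those values, the count $J_k$ has barely started.

Suppose that $(D_n)$ is a CS with error $\alpha_0$ on a submodel $\mathcal A\subset\mathcal P$ only. Then $t_P=\infty$ on $\mathcal A$, and **$\beta$ does not depend on $n$**. Suppose further that $\rho(x)=O(x^{-1/2})$, and that $D_n$ is a ball of radius much larger than $n^{-1/2}$ around a root-$n$ consistent estimator. Then, on $\mathcal A$, we have $C_n=D_n^+$ with probability tending to one. A sequence valid on all of $\mathcal P$ thus coincides with the padded submodel sequence.

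Outside $\mathcal A$, the penalty grows like $\log\log(n/t_P)$. One may also intersect (6) with any conventional CS, at the cost of splitting the error.

### 3.3 Arbitrary priors

For a prior $\Pi$ on $\mathcal P$, let $\Pr_\Pi$ be the joint law of $P$ and the data. Call $(D_n)$ a *credible sequence with error $\alpha$* if
$$\Pr\nolimits_\Pi(\theta(P)\in D_n\text{ for all }n)\ge1-\alpha.$$
Let $r_n(S;\eta)$ be the $(1-\eta)$-quantile of $\operatorname{rad}(S_n)$ under $\Pr_\Pi$.

**Theorem 2 (Optimal Bayes assistance).** *Assume (5). Let $\alpha\in(0,1)$, $\eta\in(0,1/4)$, $\varepsilon\in(0,1]$ and*
$$\beta=\alpha\Big(\frac{\varepsilon}{54\log(16/(\alpha\varepsilon\eta))}\Big)^2.$$
*Take any prior $\Pi$, any credible sequence $(D_n)$ with error $\alpha\eta/2$, and any fixed-time confidence sets $(F_n)$ with error $\beta$. There is a CS on $\mathcal P$ with error $\alpha$ such that, for every $k$ and every $n$ in epoch $k$,*
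$$r_n(C;4\eta)\le\max\Big\{r_n(D;\eta)+\rho\Big(\frac n{2\varepsilon}\Big),\ r_{n_k}(F;\eta)\Big\}.$$
*Conversely, every CS with error $\alpha$ is both a credible sequence and a sequence of fixed-time confidence sets with error $\alpha$.*

This is the precise form of (3). Take $\eta$ fixed, $\varepsilon=1/\ell$ and $\alpha$ small. The two adjusted errors then have $\log(2/(\alpha\eta))=\ell+O(1)$ and $\log(1/\beta)=\ell+O(\log\ell)$. At most a fraction $1/\ell$ of the sample is lost. In root-$n$ problems, the padding is $O((n\ell)^{-1/2})$.

## 4 Gaussian means: the logarithm of the prior penalty

Let $Y_i$ be i.i.d. $\mathcal N(\theta,1)$, and let $\pi$ be any probability measure on $\mathbb R$. In this model a direct construction avoids the audit. Write $B(x,r)=[x-r,x+r]$ and
$$H_n(\theta)=-\log\pi\big(B(\theta,n^{-1/2})\big).$$
Under the prior, $\widetilde H_n=H_n(\theta)+O_P(1)$ uniformly in $\pi$ and $n$ (Lemma S1).

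### 4.1 Reweighting the prior

The sequence (2) tests every value $\vartheta$ against the same mixture. We instead reweight the prior towards $\vartheta$, measuring closeness by prior mass. For $\varepsilon\in(0,1]$, let
$$\varphi(u)=\frac{\varepsilon}{u\,(2+\log(1/u))^{1+\varepsilon}},\qquad u\in(0,1],$$
$$E_n(\vartheta)=\int e^{\frac n2\{(\bar Y_n-\vartheta)^2-(\bar Y_n-\zeta)^2\}}\ \varphi\Big(\pi\big(B(\vartheta,|\zeta-\vartheta|)\big)\Big)\,\pi(d\zeta).$$
Say that $\pi$ is *doubling at $\theta$* if, for some constant $\lambda$, $\pi(B(\theta,2r))\le\lambda\,\pi(B(\theta,r))$ for all $r>0$.

**Theorem 3 (Logarithmic prior penalty).** *The sets $C_n=\{\vartheta:E_n(\vartheta)<1/\alpha\}$ form a CS with error $\alpha$. For each $\eta\in(0,1)$ there is $K=K(\varepsilon,\eta)$ such that, for all $\pi$, $\alpha$ and $n$, with $\Pr_\pi$-probability at least $1-\eta$,*
$$\operatorname{rad}(C_n)\le\sqrt{\frac2n\Big(\ell+(1+\varepsilon)\log\big(2+H_n(\theta)\big)\Big)}+\frac K{\sqrt n}.$$
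*If $\pi$ is doubling at $\theta$, the same bound holds under $P_\theta$, with $K$ also depending on $\lambda$.*

For the prior $\mathcal N(0,\tau^2)$, the penalty $\frac12\log(1+n\tau^2)$ in (2) becomes $(1+\varepsilon)\log\log(e+n\tau^2)$, up to bounded terms.

### 4.2 A converse

Define the iterated-logarithm constant of a CS at $\theta$, and the corresponding exponent of the prior, by
$$c(C,\theta)=\inf\Big\{c>0:\ P_\theta\Big(\operatorname{rad}(C_n)\le\sqrt{2c\log\log n/n}\Big)\to1\Big\},$$
$$h_\pi(\theta)=\limsup_{n\to\infty}\frac{\log(2+H_n(\theta))}{\log\log n}.$$

**Theorem 4 (Iterated-logarithm law for a prior).** *Let $\alpha\in(0,1)$ and let $\pi$ be any prior.*

*(i) Every CS with error $\alpha$ has $c(C,\theta)\ge h_\pi(\theta)$ for $\pi$-almost every $\theta$. Some CS with error $\alpha$ has $c(C,\theta)\le h_\pi(\theta)$ at every point where $\pi$ is doubling.*

*(ii) For $A\subset\mathbb R$, some CS with error $\alpha$ has $\operatorname{rad}(C_n)=O_P(n^{-1/2})$ at every $\theta\in A$ if and only if $A$ is countable.*

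A prior with a density has $h_\pi=1$ almost everywhere, so it cannot improve the usual constant. At an atom, $h_\pi=0$. Every value $h\in(0,1)$ also occurs, for the law of $\sum_i\xi_i3^{-\lceil i^{1/h}\rceil}$ with independent fair bits $\xi_i$.

## 5 Optimal anytime-valid, prediction-powered inference

Let $X$ take values in a standard Borel space, let $Y\in[0,1]$, and let $f$ be a fixed $[0,1]$-valued predictor. The estimand is $\theta=\mathbb E[Y]$ and the rectifier is $\Delta=\mathbb E[f(X)-Y]$. Each round supplies one labelled pair and $\kappa\ge1$ independent unlabelled inputs $\widetilde X_1,\ldots,\widetilde X_\kappa$. The model $\mathcal P$ contains all laws of $(X,Y)$.

We also allow $\kappa=\infty$, meaning that the law of $X$ is known, as in the synthetic experiments of [1]. Bounded subgradients of a convex loss can be rescaled and substituted for $Y$ and $f(X)$. The results then apply to the estimating function of [1] at each parameter value.

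Let $\mu(x)=\mathbb E[Y\mid X=x]$, $\sigma^2=\mathbb E(Y-\mu(X))^2$ and $\omega=1/(1+\kappa)$. Define
$$v(w)=w^2\sigma^2+\omega\operatorname{var}\{w\mu(X)+(1-w)f(X)\},\qquad V=v(1),\qquad V_0=\min_{w\in\mathbb R}v(w).$$
Call $P$ *nondegenerate* if $\sigma^2>0$ and $\operatorname{var}f(X)>0$. In that case $V>0$, and $V_0=0$ exactly when $\kappa=\infty$. Set
$$R_{n,\alpha}(P)^2=\begin{cases}\dfrac2n\max\{V\ell,\ V_0(\ell+\log\log n)\}&\text{if }\Delta(P)=0,\\[2mm]\dfrac2nV(\ell+\log\log n)&\text{if }\Delta(P)\ne0.\end{cases}$$

**Theorem 5 (Optimal width for PPI).**

*(i) For each $\alpha\le1/4$ there is a sequence of intervals $(C_n^\alpha)$, forming a CS on $\mathcal P$ with error $\alpha$, such that the following holds. Let $P$ be nondegenerate and let $P_n\in\mathcal P$ tend to $P$ in total variation. If $\Delta(P)=0$, assume $\Delta(P_n)=O(n^{-1/2})$. Let $\log(1/\alpha_n)=o(n)$. Then, for every $\delta>0$, under $P_n$,*
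$$\operatorname{rad}(C_n^{\alpha_n})\le(1+\delta)R_{n,\alpha_n}(P)+O_P(n^{-1/2}).$$

*(ii) Through every nondegenerate $P$ there is a path $P_u=(1+us)P$ in $\mathcal P$, with $s$ bounded and $|u|$ small, on which $\Delta(P_u)=0$ if and only if $\Delta(P)=0$, and for which the following holds. Let $T\to\infty$, with $\alpha_T\le1/4$, $\log(1/\alpha_T)\le T^{1/8}$ and $TR_{T,\alpha_T}(P)^2\to\infty$. Draw $u$ uniformly from $[-T^{-1/8},T^{-1/8}]$. Independently, draw an integer $n\in[\sqrt T,T]$ with probability proportional to $1/n$. Draw the data from $P_u$. Then every CS on $\mathcal P$ with error $\alpha_T$, even one tuned to $P$ and $T$, satisfies, for every $\delta\in(0,1)$,*
$$\Pr\big(\operatorname{diam}C_n\ge2(1-\delta)R_{n,\alpha_T}(P)\big)\ge1-2\alpha_T-o(1).$$

Part (i) applies along the paths of part (ii), so the two bounds match. The averaging in (ii) rules out tuning to a single distribution or a single time.

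Suppose that the predictor equals the regression function. Then $V_0=\operatorname{var}f(X)/(1+\kappa)$ and $V=\sigma^2+V_0$. The iterated logarithm is divided by the total number of inputs, and label noise does not multiply it. Whenever $V_0\log\log n\le\sigma^2\ell$, the leading term is that of an efficient fixed-time interval. When $\kappa=\infty$ and $\Delta=0$, the width at fixed $\alpha$ is $O_P(n^{-1/2})$. By comparison, the sequences of [1] have width of order $\sqrt{\log n/n}$ and are valid only asymptotically.

## 6 Discussion

Designing a Bayes-assisted CS reduces to two separate problems, one purely Bayesian and one at a fixed sample size. Under a correct prior, the cost of monitoring is the one the Bayesian already pays.

The results have limits. Coverage is exact and time-uniform, but the size bounds hold with high probability at each sample size. The constants in Theorem 1 are large, and we make no empirical claim about gains at moderate $n$. The audit uses i.i.d. rounds, so a fixed finite pool of unlabelled data is not covered. The two halves of Theorem 4(i) are matched only for priors that are doubling almost everywhere. Finally, Theorem 5 does not determine the optimal width for biases that tend to zero more slowly than $n^{-1/2}$.

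---

# Supplement

Section S1 states the standard inequalities that we use. Section S2 proves three lemmas. Section S3 proves the theorems.

## S1 Additional background

**Ville's inequality.** A nonnegative supermartingale with initial value at most one ever reaches $1/\alpha$ with probability at most $\alpha$.

**Maximal Hoeffding inequality.** If $\xi_i$ are i.i.d. Bernoulli$(p)$ with running means $\bar\xi_m$, and $x>0$, then
$$\Pr(\bar\xi_m\le p-x\text{ for some }m\ge M)\le e^{-2Mx^2}.\tag{S1}$$
This is Ville's inequality for the supermartingale $\exp\{4x\sum_{i\le m}(p-\xi_i)-2mx^2\}$.

**Empirical Bernstein inequality** ([24, Theorem 4], applied to both tails). Take $m\ge2$ i.i.d. variables in an interval of length $c$, with sample mean $\bar g$ and unbiased sample variance $\hat\sigma^2$. With probability at least $1-\beta$, their expectation lies in
$$\bar g\pm\Big(\hat\sigma\sqrt{\frac{2\log(4/\beta)}m}+\frac{7c\log(4/\beta)}{3(m-1)}\Big).\tag{S2}$$

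**Change of measure.** Pinsker's inequality states that $|P(G)-Q(G)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$. If $G$ depends on $t$ unit-variance Gaussian observations, the Neyman–Pearson lemma gives
$$P_\vartheta(G)\ge\Phi\big(\Phi^{-1}(P_\theta(G))-|\theta-\vartheta|\sqrt t\big).\tag{S3}$$

## S2 Secondary results

### S2.1 Growth of prior mass

In the setting of Section 4, write $m(R)=\pi(B(\theta,R/\sqrt n))$ and $U=\sqrt n|\bar Y_n-\theta|$.

**Lemma S1.** *For every $\pi$ and $n$, there is a function $A(\theta)\ge1$ with $\int A\,d\pi\le16$ such that, $\pi$-almost surely, $m(R)\le AR^2m(1)$ for all $R\ge1$. Moreover, $|\widetilde H_n-H_n(\theta)|$ is bounded by a finite increasing function of $A$ and $U$.*

*Proof.* We have $m(1)>0$ almost surely. Let $r=n^{-1/2}$ and let $R$ be a positive integer. By Fubini's theorem,
$$\int\frac{m(R)}{m(1)}\,d\pi=\int\!\!\int_{B(z,Rr)}\frac{\pi(d\theta)}{\pi(B(\theta,r))}\,\pi(dz).$$
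Cover $B(z,Rr)$ by $2R$ intervals of length $r$. If $\theta$ lies in one of them, then $B(\theta,r)$ contains it. Each interval therefore contributes at most one to the inner integral, and the total is at most $2R$.

Take $A=4\sum_{i\ge0}4^{-i}m(2^i)/m(1)$, whose integral is at most $16$. Rounding $R$ up to a power of two gives the first claim. The second follows from
$$m(1)e^{-(U+1)^2/2}\le e^{-\widetilde H_n}\le\sum_{R=1}^\infty m(R)\,e^{-(R-1-U)_+^2/2}.\qquad\square$$

### S2.2 A packing bound

**Lemma S2.** *Let $(C_n)$ be a CS with error $\alpha$ for a unit-variance Gaussian mean. Let $\delta=(1-\alpha)/3$ and $L\ge1$. Let $S$ be a finite set of diameter at most one. Suppose that, for all distinct $\theta,\vartheta\in S$,*
$$P_\theta(\vartheta\notin C_t)\ge\alpha+2\delta\quad\text{at }t=\lceil2L/(\theta-\vartheta)^2\rceil.$$
*Then $|S|\le3^{\Psi(L)}$, where*
$$\Psi(L)=\frac{1+2\log((2L+1)/\delta^2)}{\Phi(\Phi^{-1}(\delta)-\sqrt{2L+1})}.$$
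*As $L\to\infty$, $\Psi(L)=e^{(1+o(1))L}$.*

*Proof.* Assume $|S|\ge2$, and let $b$ be the largest integer with $3^b<|S|$. Set $S_0=S$. Given $S_i$, split its convex hull into three equal intervals, and let $S_{i+1}$ be its part in the most populated one. Then $|S_i|\ge2$ for $i\le b$.

Fix $\vartheta\in S_b$. For $i\le b$, let $\theta_i$ be a point of $S_i$ farthest from $\vartheta$, and put $x_i=|\theta_i-\vartheta|$. Since $\frac12\operatorname{diam}S_i\le x_i\le\operatorname{diam}S_i$, we have $x_i>0$ and $x_{i+1}\le\frac23x_i$.

Let $\tau$ be the first time at which $C_n$ excludes $\vartheta$, so that $P_\vartheta(\tau<\infty)\le\alpha$. Pinsker's inequality gives $P_{\theta_i}(\tau\le\delta^2/x_i^2)\le\alpha+\delta$. By the hypothesis, the event
$$G_i=\{\delta^2/x_i^2<\tau\le\lceil2L/x_i^2\rceil\}$$
therefore has $P_{\theta_i}(G_i)\ge\delta$. By (S3),
$$P_\vartheta(G_i)\ge\Phi\big(\Phi^{-1}(\delta)-\sqrt{2L+1}\big).$$

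On $G_i$ we have $\delta^2<\tau x_i^2\le2L+1$. Since $x_{i+1}^2\le\frac49x_i^2$, at most $1+2\log((2L+1)/\delta^2)$ of the events $G_i$ can occur together. Summing their probabilities under $P_\vartheta$ gives $b+1\le\Psi(L)$. Finally, $|S|\le3^{b+1}$. $\square$

### S2.3 Least favourable directions for PPI

Let $P$ be nondegenerate. Let $w=1$ or, when $\kappa<\infty$, let $w$ be the minimiser $w_0$ of $v$. Put $h=w\mu+(1-w)f$ and define the bounded function
$$s_w=\frac{w(Y-\mu(X))+\omega(h(X)-\mathbb Eh(X))}{v(w)}.$$

**Lemma S3.** *(a) We have $\mathbb E[s_w]=0$, $\mathbb E[s_wY]=1$ and $\mathbb E[s_{w_0}f(X)]=1$.*

*(b) Fix $\delta\in(0,1)$. Let $P'=(1+b)P\in\mathcal P$ and $Q=(1+b+xs_w)P$, where $x^2=2(1-\delta)^2v(w)L/n$. As $\|b\|_\infty\to0$, $x\to0$ and $L\to\infty$, we have $Q\in\mathcal P$ eventually and, uniformly over events $G$,*
$$P'(G)\le e^{(1-\delta)L}Q(G)+o(1)\quad\text{if }G\text{ depends on the first }n\text{ rounds},\tag{S4}$$
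$$P'(G)\le Q(G)+o(1)\quad\text{if }G\text{ depends on the first }\lfloor n/L^2\rfloor\text{ rounds}.\tag{S5}$$

*Proof.* (a) The residual $Y-\mu(X)$ is orthogonal to functions of $X$. Hence $\mathbb E[s_w]=0$ and
$$\mathbb E\big[s_w\{wY+(1-w)f(X)\}\big]=1,\qquad\mathbb E\big[s_w\{Y-f(X)\}\big]=\frac{v'(w)}{2v(w)}.$$
The first identity settles $w=1$. For $w=w_0$, use also $v'(w_0)=0$.

(b) The density of $Q$ is eventually positive. When $\kappa=\infty$ we have $\mathbb E[s_1\mid X]=0$, so the known marginal is preserved. Thus $Q\in\mathcal P$.

For a labelled pair, $\log(dP'/dQ)=-\log(1+y)$ with $y=xs_w/(1+b)$. Here $\|y\|_\infty\to0$, $\mathbb E_{P'}y=0$ and $\mathbb E_{P'}y^2=(1+o(1))x^2\mathbb Es_w^2$. By Taylor expansion, the log-likelihood ratio has $P'$-mean $(1+o(1))x^2\mathbb Es_w^2/2$ and variance $O(x^2)$. For an unlabelled input, the same holds with $b$ and $s_w$ replaced by their conditional expectations given $X$. Now
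$$\mathbb Es_w^2+\kappa\,\mathbb E\big[(\mathbb E[s_w\mid X])^2\big]=\frac{w^2\sigma^2+\omega\operatorname{var}h(X)}{v(w)^2}=\frac1{v(w)},$$
where the second term on the left is absent if $\kappa=\infty$.

The log-likelihood ratio of $n$ rounds thus has mean $(1+o(1))(1-\delta)^2L$ and variance $O(L)$. By Chebyshev's inequality, it exceeds $(1-\delta)L$ with $P'$-probability $o(1)$. This gives (S4). The divergence over $\lfloor n/L^2\rfloor$ rounds is $O(1/L)$, so Pinsker's inequality gives (S5). $\square$

## S3 Proofs

### S3.1 Proof of Theorem 1

Fix $P\in\mathcal P$ and write $\theta=\theta(P)$.

**Part (i).** Let $p_a=P(\theta\notin D_s^+\text{ for some }s\le\bar n_a)$, which is nondecreasing in $a$. Let $a^*$ be the first index with $p_a>\alpha_0+\gamma/2$. This index is not random.

Let $E_1$ be the event that $\theta\notin D_n^+$ for some $n$ in an epoch $k<a^*$. Then $P(E_1)\le\alpha_0+\gamma/2$. Since $C_n\supset D_n^+$, this proves (i) if $a^*=\infty$. Assume now that $a^*<\infty$.

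Let $E_2$ be the event that $\theta$ passes audit $a^*$ in some epoch. Consecutive blocks of length $\bar n_{a^*}$ flag $\theta$ independently, each with probability $p_{a^*}$. Every epoch uses an initial segment of this one sequence of blocks. By (S1) with $x=\gamma/4$,
$$P(E_2)\le e^{-M\gamma^2/8}\le\gamma/4.$$

Let $E_3$ be the event that $\theta\notin I_{n_k}(\beta_{k-a^*})$ for some $k\ge a^*$. These levels are deterministic, so $P(E_3)\le\sum_j\beta_j=\gamma/4$.

Suppose that none of the three events occurs, and let $n$ lie in epoch $k$. If $k<a^*$, then $\theta\in D_n^+$. If $k\ge a^*$, then $\hat a_k(\theta)\le a^*$, so $\beta_{J_k(\theta)}\le\beta_{k-a^*}$. By nesting,
$$\theta\in I_{n_k}(\beta_{k-a^*})\subset I_{n_k}(\beta_{J_k(\theta)}).$$
In both cases $\theta\in C_n$. The total error is at most $\alpha_0+\gamma$.

**Part (ii).** Fix $n$ in epoch $k$, and set
$$W=\Big(\frac8{\gamma\varepsilon\eta}\Big)^6,\qquad j=\big\lceil\log_q\max\{W,n/t_P\}\big\rceil.$$

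*Step 1: numerical bounds.* Since $\log q\ge\varepsilon/2$ and $\Lambda>2$, we have $j+2\le12\Lambda/\varepsilon+3\le13.5\Lambda/\varepsilon$. Hence $\beta_j\ge\beta$. Also $M\le32/\gamma^3\le W$.

For $m\ge0$ we have $q^{m/4}\ge1+m\varepsilon/8$, so $m+3\le(8/\varepsilon)q^{m/4}$. It follows that $\beta_{m+1}q^m\ge\gamma\varepsilon^2q^{m/2}/256$. Since $q^j\ge W$,
$$\min\{\beta_{m+1},\eta/2\}\,q^m\ge1/\varepsilon\qquad\text{for all }m\ge j.\tag{S6}$$

*Step 2: a good event.* For $j\le m\le k-1$, consider audit $a=k-m-1$. Its block length satisfies
$$\bar n_a<q^{k-m}\le n_kq^{-m}\le nq^{-j}\le t_P.\tag{S7}$$
In particular, it has at least $\lfloor q^m\rfloor\ge\max\{M,q^m/2\}$ blocks.

Call a block *bad* if the unpadded sequence $D$, run on that block, excludes $\theta$ at some time. By (S7) and Definition 1, the blocks of this audit are bad independently, each with probability at most $\alpha_0$. By Chebyshev's inequality, the fraction of bad blocks exceeds $\alpha_0+\gamma/4$ with probability at most $8/(\gamma^2q^m)$. Moreover,
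$$\sum_{m\ge j}\frac8{\gamma^2q^m}\le\frac{16}{\gamma^2\varepsilon W}\le\frac\eta2.$$

Let $G$ be the event that none of these fractions exceeds $\alpha_0+\gamma/4$ and that $\theta\in I_{n_k}(\eta/2)$. Then $P(G)\ge1-\eta$. This event does not depend on any candidate value.

*Step 3: containment.* Work on $G$. Take $\vartheta\in C_n\setminus D_n^+$ and let $J=J_k(\vartheta)$, so that $\vartheta\in I_{n_k}(\beta_J)$. We claim that $J\le j$.

Suppose instead that $J=m+1$ with $m\ge j$. Then $\vartheta$ does not pass audit $a=k-m-1$, although this audit has at least $M$ blocks. So more than a fraction $\alpha_0+\gamma/4$ of its blocks flag $\vartheta$, and some block flags $\vartheta$ without being bad. On that block, for some $s\le\bar n_a$, we have $\theta\in D_s$ and $\vartheta\notin D_s^+$. Therefore
$$d(\vartheta,\theta)>\rho(s/\varepsilon)\ge\rho(\bar n_a/\varepsilon).$$

On the other hand, both $\vartheta$ and $\theta$ lie in $I_{n_k}(b)$, where $b=\min\{\beta_{m+1},\eta/2\}$. By (S6) and (S7), $bn_k\ge bq^m\bar n_a\ge\bar n_a/\varepsilon$. So (5) gives $d(\vartheta,\theta)\le\rho(\bar n_a/\varepsilon)$, a contradiction.

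Hence $J\le j$, and $\vartheta\in I_{n_k}(\beta_J)\subset I_{n_k}(\beta_j)\subset I_{n_k}(\beta)$. $\square$

### S3.2 Proof of Theorem 2

Define
$$I_n'(b)=\begin{cases}I_n(b/2)\cap F_n&\text{if }b\ge2\beta,\\ I_n(b/2)&\text{if }b<2\beta.\end{cases}$$
These sets are nested, have error at most $b$, and satisfy (5) with the function $x\mapsto\rho(x/2)$. Apply Theorem 1 to $I'$ and $D$, with $\alpha_0=\gamma=\alpha/2$. The result is a CS with error $\alpha$.

If $t_P<\infty$, then the probability under $P$ that $D$ ever misses $\theta(P)$ exceeds $\alpha/2$. Its prior mean is at most $\alpha\eta/2$, so Markov's inequality gives $\Pi(t_P<\infty)\le\eta$.

If $t_P=\infty$, the level in Theorem 1(ii) equals $2\beta$, and $I_{n_k}'(2\beta)\subset F_{n_k}$. Hence
$$\Pr\nolimits_\Pi(C_n\subset D_n^+\cup F_{n_k})\ge1-2\eta.$$
The radius of a union is the larger of the two radii, and $\operatorname{rad}(D_n^+)\le\operatorname{rad}(D_n)+\rho(n/(2\varepsilon))$. A union bound gives the quantile inequality.

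For the converse, integrate (1) over $\Pi$, or restrict it to one time. $\square$

### S3.3 Proof of Theorem 3

**Coverage.** Fix $\vartheta$ and draw $\zeta\sim\pi$. The variable $F=\pi(B(\vartheta,|\zeta-\vartheta|))$ is the distribution function of $|\zeta-\vartheta|$ evaluated at $|\zeta-\vartheta|$. Hence $\pi(F\le u)\le u$ for all $u\in[0,1]$. The function $\varphi$ is decreasing, so
$$\int\varphi(F)\,d\pi\le\int_0^1\varphi(u)\,du=2^{-\varepsilon}\le1.$$
Under $P_\vartheta$, the process $E_n(\vartheta)$ is therefore a mixture of likelihood-ratio martingales with total weight at most one. Ville's inequality gives coverage.

**Radius.** Use the notation of Section S2.1, and suppose that $m(R)\le AR^bm(1)$ for all $R\ge1$. Let $\vartheta\in C_n$ and $x=\sqrt n|\vartheta-\theta|$.

For $\zeta\in B(\theta,n^{-1/2})$, the ball $B(\vartheta,|\zeta-\vartheta|)$ lies inside $B(\theta,(2x+1)/\sqrt n)$. For such $\zeta$,
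$$\varphi(F)\ge\varphi(m(2x+1))\ge\frac{\varepsilon}{A(2x+1)^b\,m(1)\,(2+H_n(\theta))^{1+\varepsilon}}.$$
Restrict the integral defining $E_n(\vartheta)$ to these $\zeta$, which have prior mass $m(1)$. Put $L=\ell+(1+\varepsilon)\log(2+H_n(\theta))$. From $E_n(\vartheta)<1/\alpha$ and $\log(2x+1)\le2x$, we obtain
$$\tfrac12(x-U)^2\le L+\tfrac12(U+1)^2+\log(A/\varepsilon)+2bx.$$
Completing the square gives
$$x\le\sqrt{2L}+U+2b+\sqrt{(U+1)^2+2\log(A/\varepsilon)+4bU+4b^2}.$$

The variable $U$ is the absolute value of a standard Gaussian. Under the prior, Lemma S1 supplies $b=2$ and a variable $A$ with mean at most $16$. At a doubling point, take $A=\lambda$ and $b=\log_2\lambda$. In both cases, the terms after $\sqrt{2L}$ are at most a constant $K$ with probability at least $1-\eta$. $\square$

### S3.4 Proof of Theorem 4

**Upper bounds.** Intersect the sequences of Theorem 3 with $\varepsilon=1/j$ and error $2^{-j}\alpha$, over $j\ge1$. The result has error $\alpha$. At every doubling point it has $c(C,\theta)\le(1+1/j)h_\pi(\theta)$ for all $j$.

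For a nonempty countable set, choose a prior with an atom at each of its points. At an atom, the prior is doubling and $H_n$ is bounded. Theorem 3 then gives the rate $n^{-1/2}$.

**Necessity in (ii).** Let $\delta=(1-\alpha)/3$, so that $\alpha+2\delta<1$. If $\operatorname{rad}(C_n)=O_P(n^{-1/2})$ at $\theta$, then there are positive integers $L$ and $n_0$ such that
$$P_\theta\big(\operatorname{rad}(C_n)<\sqrt{2L/n}\big)\ge\alpha+2\delta\qquad\text{for all }n\ge n_0.$$
For fixed $L$ and $n_0$, any finite set of such points in an interval of length $n_0^{-1/2}$ satisfies the hypothesis of Lemma S2. That interval thus contains only finitely many of them. A countable union over $L$, $n_0$ and intervals covering $\mathbb R$ completes the argument.

**Lower bound in (i).** Fix a rational $c>0$, an integer $n_0\ge3$ and an interval of length $n_0^{-1/2}$. Let $A$ be the set of $\theta$ in this interval such that
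$$P_\theta\big(\operatorname{rad}(C_n)<\sqrt{2c\log\log n/n}\big)\ge\alpha+2\delta\qquad\text{for all }n\ge n_0.$$
Countably many such sets cover $\{\theta:c(C,\theta)<c\}$. It suffices to show that $h_\pi\le c$ on $A$ outside a $\pi$-null set.

Let $K$ be a large integer and put $L=c\log(2K)$. Take two points of $A$ at distance $x\ge2^{-K}$. The time $t=\lceil2L/x^2\rceil$ lies in $[n_0,e^{2K}]$, so
$$\sqrt{2c\log\log t/t}\le\sqrt{2L/t}\le x.$$
Lemma S2 therefore applies to every $2^{-K}$-separated subset of $A$. Taking alternate intervals shows that $A$ meets at most $N_K=2\cdot3^{\Psi(L)}$ dyadic intervals of length $2^{-K}$. Here $\log N_K=K^{c+o(1)}$.

Among these intervals, those with prior mass below $1/(K^2N_K)$ have total mass at most $K^{-2}$. By the Borel–Cantelli lemma, every $\theta\in A$ outside a null set satisfies
$$H_{4^K}(\theta)\le\log(K^2N_K)=K^{c+o(1)}$$
for all large $K$. Since $H_n(\theta)$ is nondecreasing in $n$, this gives $h_\pi(\theta)\le c$. $\square$

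### S3.5 Proof of Theorem 5(i)

**Estimators.** For a function $h$ of the input, let $\langle h\rangle$ be its average over the $1+\kappa$ inputs of a round. If $\kappa=\infty$, let $\langle h\rangle=\mathbb Eh(X)$. For $h$ with values in $[0,1]$, set
$$g_{w,h}=w\{Y-h(X)+\langle h\rangle\}+(1-w)\langle f\rangle.$$
This statistic lies in an interval of length $3|w|+|1-w|$ and has mean $\theta+(1-w)\Delta$. Its standard deviation is continuous in $(w,h)\in\mathbb R\times L^2(P_X)$, and equals $\sqrt{v(w)}$ at $h=\mu$.

Let $\mathcal H$ consist of the simple functions with rational values in $[0,1]$, built on a countable algebra that generates the Borel sets. For every input law, $\mathcal H$ is $L^2$-dense among the $[0,1]$-valued functions. List $\mathbb Q\times\mathcal H$ as $(w_j,h_j)_{j\ge1}$, with each pair appearing infinitely often and $(w_1,h_1)=(1,0)$. Write $g_j=g_{w_j,h_j}$, so that $g_1=Y$.

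Let $B_{j,m}(\beta)$ be the interval (S2) for $g_j$ after $m$ rounds, with $B_{j,1}(\beta)=\mathbb R$.

**Fixed-time input.** Define
$$I_n(\beta)=[0,1]\cap\bigcap_{j\le n:\,w_j=1}B_{j,n}(2^{-j}\beta).$$
These sets are nested and have error $\beta$. Put $x=\beta n$. Using only $j=1$, together with $\hat\sigma^2\le1/2$ and $\log(8/\beta)\le3/\beta$, we find
$$\operatorname{diam}I_n(\beta)\le\min\{1,\ 2\sqrt{3/x}+84/x\}\le13/\sqrt x.$$
So (5) holds with $\rho(x)=13/\sqrt x$.

**Working sequence.** Let $q_j=1+1/j$. For $n\ge1$, put $i=\lfloor\log_{q_j}n\rfloor$ and
$$S_{j,n}=B_{j,\lceil q_j^i\rceil}\Big(\frac{\alpha\,2^{-j}}{3(j+1)(i+1)^{q_j}}\Big).$$
We have $\sum_{i\ge0}(i+1)^{-q_j}\le j+1$. Hence, with probability at least $1-\alpha/3$, $\mathbb Eg_j\in S_{j,n}$ for all $j$ and $n$.

Let $D_n$ be the intersection, over $j\le n$, of the intervals $S_{j,n}$ widened on each side by $|1-w_j|/\sqrt n$. The widening covers the bias $(1-w_j)\Delta$ as long as $n\le\Delta^{-2}$. With $\alpha_0=\alpha/3$, it follows that
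$$n/t_P\le n\Delta(P)^2\qquad\text{for every }P\text{ and }n.\tag{S8}$$

**The sequence.** Let $C_n$ be the audited sequence with $\alpha_0=\gamma=\alpha/3$ and $\varepsilon=1/\ell$. Set
$$C_n^\alpha=\operatorname{conv}(C_n)\cap\bigcap_{j\le n:\,w_j=1}S_{j,n}.$$
Its error is at most $2\alpha/3+\alpha/3=\alpha$.

**Radius.** Write $\ell=\log(1/\alpha_n)$ and $L=\ell+\log\log n$, so that $L=o(n)$. Fix $j$, and let $\sigma_j$ be the standard deviation of $g_j$ under $P$.

The statistic $g_j$ is bounded, and $P_n\to P$ in total variation. So, at any deterministic sample size between $n/2$ and $n$, its sample mean is within $O_P(n^{-1/2})$ of its $P_n$-mean. Its sample standard deviation is $\sigma_j+o_P(1)$. By (S2),
$$\operatorname{rad}(S_{j,n})\le(q_j\sigma_j+o_P(1))\sqrt{2L/n}+|1-w_j|\,|\Delta(P_n)|+O_P(n^{-1/2}).\tag{S9}$$

If $\Delta(P)\ne0$, choose $j$ with $w_j=1$ and $q_j\sigma_j<(1+\delta)\sqrt V$. Then (S9) proves the claim.

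Now let $\Delta(P)=0$. If $\kappa<\infty$, choose $j$ with $q_j\sigma_j<(1+\delta)\sqrt{V_0}$ and use (S9). If $\kappa=\infty$, choose $j$ with $w_j=0$. Then $g_j$ is constant, so $S_{j,n}$ has half-width $O(L/n)=o(\sqrt{\ell/n})$. In both cases,
$$\operatorname{rad}(D_n^+)\le(1+\delta)R_{n,\alpha_n}(P)+O_P(n^{-1/2}).\tag{S10}$$

Fix $\eta\in(0,1)$. By (S8), $n/t_{P_n}=O(1)$. In Theorem 1(ii) we therefore have $\Lambda=O(\ell)$ and $\log(1/\beta)\le\ell+4\log\ell+O(1)$. Since $n_k>n/(1+1/\ell)$, for each fixed $j$,
$$\sqrt{\log(2^{j+2}/\beta)/n_k}\le\sqrt{\ell/n}+O(n^{-1/2}).$$
Choosing $j$ with $w_j=1$ and $\sigma_j<(1+\delta)\sqrt V$ gives
$$\operatorname{rad}(I_{n_k}(\beta))\le(1+\delta)\sqrt{2V\ell/n}+O_P(n^{-1/2}).\tag{S11}$$

By Theorem 1(ii), with probability at least $1-\eta$, the radius of $C_n^{\alpha_n}$ is at most the larger of the radii in (S10) and (S11). Since $\eta$ is arbitrary, the claim follows. $\square$

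### S3.6 Proof of Theorem 5(ii)

We may replace $C_n$ by its closed convex hull. Choose the direction $s$ as follows.

- If $\Delta(P)\ne0$, take $w=1$ and $s=s_1$.
- If $\Delta(P)=0$ and $\kappa<\infty$, take $w=w_0$ and $s=s_{w_0}$.
- If $\Delta(P)=0$ and $\kappa=\infty$, take $s=0$.

By Lemma S3(a), $\Delta(P_u)=0$ in the last two cases. In the first, $\Delta(P_u)\ne0$ for small $u$.

Write $\alpha=\alpha_T$ and $r=T^{-1/8}$. By passing to subsequences, we may assume that one of the following cases holds for all $T$.

**Case 1: $\Delta(P)=0$ and $V\ell\ge V_0(\ell+\log\log T)$.** Then $R_{n,\alpha}(P)^2=2V\ell/n$ for $\sqrt T\le n\le T$, and $\ell\to\infty$. Put $x_n=(1-\delta)R_{n,\alpha}(P)$.

The laws $Q_\pm=(1+us\pm x_ns_1)P$ have estimands $\theta(P_u)\pm x_n$. By coverage under $Q_\pm$ and (S4) with $L=\ell$,
$$P_u\big(\theta(P_u)\pm x_n\notin C_n\big)\le e^{(1-\delta)\ell}\alpha+o(1)=o(1)$$
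for each sign, uniformly in $u$ and $n$. Hence $\operatorname{diam}C_n\ge2x_n$ with probability tending to one.

**Case 2: all remaining situations.** Here $s=s_w$, so $\theta(P_u)=\theta(P)+u$. Put
$$L=\ell+\log\log T,\qquad x_n=(1-\delta)\sqrt{2v(w)L/n}.$$
For $\sqrt T\le n\le T$, we have $x_n\ge(1-\delta)R_{n,\alpha}(P)$ and $x_n=O(T^{-3/16})=o(r)$.

Let $\tau_u$ be the first time at which the CS excludes $\theta(P_u)$, and let
$$\psi_n(u)=P_u(n/L^2<\tau_u\le n).$$
Split the event $\{\tau_{u+x_n}\le n\}$ at time $n/L^2$. Apply (S5) and coverage to the early part, and (S4) to the late part. Uniformly in $u$ and $n$,
$$P_u\big(\theta(P_u)+x_n\notin C_n\big)\le\alpha+e^{(1-\delta)L}\psi_n(u+x_n)+o(1).\tag{S12}$$

For every integer $t\ge1$, $\sum_{t\le n<L^2t}1/n\le1+2\log L$. Since $P_u(\tau_u<\infty)\le\alpha$, we obtain, for each $|u|\le2r$,
$$\sum_n\frac{\psi_n(u)}n\le\alpha(1+2\log L).$$
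The weights $1/n$ on $[\sqrt T,T]$ sum to $(\frac12+o(1))\log T$. The average of $\psi_n(u+x_n)$ over $u$ and $n$ is therefore at most
$$\frac{2+o(1)}{\log T}\cdot\frac1{2r}\int_{-2r}^{2r}\sum_n\frac{\psi_n(u)}n\,du=O\Big(\frac{\alpha\log L}{\log T}\Big)=O(e^{-L}\log L).$$

Averaging (S12) shows that $C_n$ excludes $\theta(P_u)+x_n$ with probability at most $\alpha+o(1)$. The same argument applies to $\theta(P_u)-x_n$. Thus $\operatorname{diam}C_n\ge2x_n$ with probability at least $1-2\alpha-o(1)$. $\square$
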